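# When Deterministic Likelihood Tests Suffice in Privacy-Aware Distributed Bayesian Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parallel network tests $m$ hypotheses from conditionally independent observations, while an informed eavesdropper intercepts $k$ links and makes its own $m$-ary decision. Li and Oechtering showed that an intercepted decision maker can be restricted to a mixture of two likelihood tests, whether the eavesdropper's Bayesian risk enters as a constraint or as a weighted term of the objective. We determine for which networks the mixing can always be removed. We assume that no nontrivial linear combination of a decision maker's likelihoods vanishes with positive probability, and we let a likelihood test break ties by further likelihood tests. For $k=1$, deterministic likelihood tests are globally optimal for all $m$, message alphabets and costs. For every $k\ge2$, every $m$ and all alphabets, there are instances where they are strictly suboptimal. For $k\ge3$, the constrained problem can force all $k$ intercepted decision makers to depart from them. With binary hypotheses and intercepted messages, the worst-case number so forced is exactly $0$, $1$ and $k$ for $k=1$, $k=2$ and $k\ge3$. For every $k$, some optimal design confines randomization to blocks of at most $m+1$ messages selected by a likelihood test. Finally, an example shows that the two formulations are not always equivalent.

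**Index Terms**—Eavesdropping, likelihood test, parallel distributed detection, physical-layer secrecy, randomization.

## I. INTRODUCTION

Networked sensors report on homes, patients and machines over links that others may overhear. A message that helps the fusion center usually helps a listener too, so privacy has to be considered when the local decision strategies are chosen. Without a listener, and with conditionally independent observations, deterministic likelihood tests are optimal [2], [3]. The design then reduces to choosing finitely many coefficients. It is natural to ask whether this reduction survives a privacy requirement.

Several works give positive answers for two hypotheses. In [4], a likelihood-ratio test was shown to be Bayes optimal for binary decisions and one intercepted link. Related results hold for a Neyman-Pearson criterion [5] and for divergence criteria with binary quantizers [6]. Networks with separate public and private hypotheses were studied in [7]. For a single channel under local differential privacy, the structure of optimal channels was identified in [8], [9] for two hypotheses and in [10] for more. There the constraint acts on the entries of one channel, whereas a bound on an eavesdropper's risk couples all intercepted decision makers.

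The general Bayesian problem was formulated by Li and Oechtering [1]. Their main results [1, Theorems 2 and 3] say that an intercepted decision maker can use a deterministic likelihood test or a randomization between two of them. According to [1, Remark 1], however, every achievable operating point has such a representation. These theorems therefore exclude no operating point, and they do not tell whether a global optimum ever needs the randomization.

We address three questions under the nondegeneracy condition in Assumption 1 below.

1. *Which strategies does a global optimum need?* Theorem 1 confines randomization to small blocks of messages, and shows that it requires ties in the eavesdropper's decision.
2. *When do deterministic likelihood tests suffice?* They suffice in every instance of a given network if and only if at most one link is intercepted (Theorems 2 and 4). They also suffice for any number of links under the maximum privacy guarantee, if the eavesdropper's risk is a weighted error probability.
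3. *How many decision makers can be forced to depart from them?* In the constrained problem with at least three intercepted links, all intercepted ones can. With two intercepted binary links and two hypotheses, only one can (Theorems 3 and 4).

The geometry behind Theorem 1 comes from information design. Lemma 1 and the linear independence statement adapt the description of extreme fusions by Kleiner, Moldovanu, Strack and Whitmeyer [13, Proposition 1], which extends the bi-pooling results [11], [12]. Recursively refined partitions also appear in [14]. That one constraint costs one extra dimension is the principle of Dubins [15], and our reduction to two-point laws goes back to Hoeffding [16]. The main contributions here are Theorems 2–4, which depend on the form of the eavesdropper's risk and on the joint optimization of all decision makers.

Section II gives the model, and Section III proves the results above. Section IV gives a counterexample to the equivalence claimed in [1, Theorem 5], and Section V concludes. We write $\circ$ for the entrywise product and $x_+=\max(x,0)$.

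## II. PARALLEL DETECTION NETWORK WITH AN EAVESDROPPER

The hypothesis $H\in\{0,\dots,m-1\}$, $m\ge2$, has prior probabilities $\pi_h>0$. Decision maker $\mathrm{DM}_i$, $1\le i\le n$, observes $Y_i$ and sends a message $U_i$ from an alphabet of size $m_i\ge2$. The observations are independent given $H$. Let $\mu_i$ be the average of the $m$ conditional laws of $Y_i$, and let $\mathbf f_i(y)\in\mathbb R^m$ be the vector of their densities with respect to $\mu_i$.

*Assumption 1:* For every $i$ and every nonzero $\mathbf a\in\mathbb R^m$, we have $\langle\mathbf a,\mathbf f_i(y)\rangle\ne0$ for $\mu_i$-almost every $y$.

For $m=2$, this says that the likelihood ratio has no point masses. It holds for Gaussian observations with distinct means and a common variance. It is in force throughout.

A strategy is a kernel $\phi_i(u|y)$, and different decision makers randomize independently. Its *operating point* is $P_i=(\mathbf p_{i,u})_u$, where
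$$\mathbf p_{i,u}=\int\phi_i(u|y)\,\mathbf f_i(y)\,d\mu_i(y)$$
lists the probabilities of message $u$ under the $m$ hypotheses. A message is *used* if $\mathbf p_{i,u}\neq0$, in which case all entries are positive by Assumption 1. The set $\mathcal R_i$ of operating points is convex. It is also compact, because the kernels form a weak\* compact set.

The fusion center receives all messages. The eavesdropper knows the design and receives the messages with indices in $\mathcal I$, where $|\mathcal I|=k$. The remaining decision makers are called *protected*. Both receivers make $m$-ary decisions $e$, with nonnegative costs $c_{\rm F}(e,h)$ and $c_{\rm E}(e,h)$, and both use Bayes rules. With $\mathbf w_e=(\pi_hc_{\rm E}(e,h))_h$, the eavesdropper's risk is
$$r_{\rm E}=\sum_{(u_i)_{i\in\mathcal I}}\min_e\Big\langle\mathbf w_e,\ \mathop{\circ}_{i\in\mathcal I}\mathbf p_{i,u_i}\Big\rangle\ \le\ \gamma:=\min_e\langle\mathbf w_e,\mathbf 1\rangle. \tag{1}$$
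The risk $r_{\rm F}$ has the same form, with $c_{\rm F}$ and all $n$ messages. Both risks are continuous, and concave in each $P_i$. The privacy-constrained and privacy-concerned problems of [1] are
$$\min\ r_{\rm F}\quad\text{s.t. }r_{\rm E}\ge\beta,\qquad \beta\le\gamma, \tag{PC}$$
$$\min\ \lambda r_{\rm F}-(1-\lambda)r_{\rm E},\qquad\lambda\in(0,1]. \tag{PW}$$
Constant messages give $r_{\rm E}=\gamma$. Hence both problems have nonempty compact sets of optimal designs $(P_1,\dots,P_n)$.

We define a (deterministic) *likelihood test* recursively. A constant map is one. So is a map that computes
$$\arg\min_j\ \langle\mathbf a_j,\mathbf f_i(y)\rangle \tag{2}$$
for finitely many distinct vectors $\mathbf a_j$ and then applies a likelihood test attached to the minimizer, different minimizers having disjoint sets of outputs. The minimizer is almost surely unique, and we ignore null sets.

This is the test of [1, (4)], with ties among messages that share a coefficient vector broken by further tests. Some such convention is necessary, since arbitrary tie-breaking would make every deterministic rule a likelihood test. With two outputs, a likelihood test is a single comparison. For $m=2$, it partitions the likelihood ratio into intervals.

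## III. OPTIMAL PRIVACY-AWARE DECISION STRATEGIES

### A. Blocks of an Operating Point

We first describe the directions in which an operating point can move.

*Lemma 1:* For each $P_i\in\mathcal R_i$, there is a partition of the used messages into *blocks*, and a likelihood test whose outputs are these blocks, with the following properties.

1. Every strategy with operating point $P_i$ almost surely sends a message from the block selected by the test.
2. Call $\Delta=(\Delta_u)_u$ *admissible* if $\Delta_u=0$ for unused $u$ and $\sum_{u\in B}\Delta_u=0$ for every block $B$. Then $P_i+\Delta\in\mathcal R_i$ for all sufficiently small admissible $\Delta$.

*Proof:* We drop the index $i$. Consider a set $A$ of observations and a set $B$ of used messages such that every strategy realizing $P$ sends a message of $B$ exactly on $A$. Initially, $A$ is the whole space and $B$ contains all used messages.

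The tuples $(\int_A\phi(u|y)\mathbf f\,d\mu)_{u\in B}$ produced by kernels from $A$ to $B$ form a convex subset of the affine space
$$L=\Big\{(\mathbf x_u)_{u\in B}:\ \sum_u\mathbf x_u=\int_A\mathbf f\,d\mu\Big\}.$$
If $(\mathbf p_u)_{u\in B}$ is an interior point of this subset in $L$, declare $B$ a block. This includes the case $|B|=1$.

Otherwise, $(\mathbf p_u)_{u\in B}$ minimizes over the subset a functional $\sum_u\langle\mathbf a_u,\mathbf x_u\rangle$ that is not constant on $L$. Thus the $\mathbf a_u$ are not all equal. The minimum is $\int_A\min_u\langle\mathbf a_u,\mathbf f\rangle\,d\mu$, so every strategy realizing $P$ sends a minimizing message almost everywhere on $A$. Group the messages with equal $\mathbf a_u$. By Assumption 1, the minimizing group is almost surely unique. This is a test (2) that splits $(A,B)$ into pairs of the same kind with fewer messages.

The recursion terminates and gives property 1. Property 2 follows by perturbing the kernel separately on each final set $A$. ∎

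If all blocks are singletons, the decision maker uses a likelihood test. To treat all decision makers at once, we fix an optimal design that maximizes $\sum_i\|P_i\|^2$ among the optimal designs of the problem at hand. We call it the *selected design*.

*Lemma 2:* In the selected design, let $\Delta$ be admissible for $\mathrm{DM}_i$, and replace $P_i$ by $P_i+s\Delta$. Suppose that, near $s=0$, the risk $r_{\rm E}$ is constant in the case of (PC), or affine in the case of (PW). Then $\Delta=0$.

*Proof:* The perturbed designs are feasible for small $|s|$. The objective is concave near $s=0$ and has a minimum there, so it is locally constant. Hence both $P_i\pm s\Delta$ give optimal designs for small $s>0$. If $\Delta\ne0$, one of them has larger norm than $P_i$, a contradiction. ∎

### B. Properties of an Optimal Design

Protected decision makers behave as in [1, Propositions 2 and 4].

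*Proposition 1:* In the selected design, every protected decision maker uses a likelihood test.

*Proof:* Its operating point does not affect $r_{\rm E}$. By Lemma 2 it has no nonzero admissible direction, so its blocks are singletons. ∎

Now let $i\in\mathcal I$. For a vector $z$ of used messages of the other intercepted decision makers, let $\mathbf q_z=\mathop{\circ}_{j\in\mathcal I\setminus\{i\}}\mathbf p_{j,z_j}$, with $\mathbf q_z=\mathbf 1$ if $k=1$. For a used message $u$, let $N_u$ be the subspace of all $\mathbf x\in\mathbb R^m$ such that
$$\langle\mathbf w_e-\mathbf w_{e'},\mathbf x\circ\mathbf q_z\rangle=0$$
whenever $e$ and $e'$ are both optimal for the eavesdropper at $(u,z)$. These are the directions that preserve its ties at $u$. In particular, $\mathbf p_{i,u}\in N_u$. Define
$$D_i=\sum_{\text{blocks }B}\Big(\sum_{u\in B}\dim N_u-\dim\sum_{u\in B}N_u\Big).$$

*Theorem 1:* In the selected design, every intercepted $\mathrm{DM}_i$ chooses a block by a likelihood test and then sends a message from that block. Moreover, $D_i=0$ for (PW) and $D_i\le1$ for (PC). Consequently:

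1. The vectors $\mathbf p_{i,u}$ within each block are linearly independent, so that $|B|\le m$. The only exception is that, in (PC), one block per decision maker may have a single linear dependence, and then $|B|\le m+1$.
2. If the eavesdropper's optimal decision is unique at every intercepted message vector of positive probability, all decision makers use likelihood tests.

*Proof:* The first assertion is Lemma 1. The admissible $\Delta$ with $\Delta_u\in N_u$ for all used $u$ form a space $V$ of dimension $D_i$. Under a small perturbation from $V$, the eavesdropper's suboptimal decisions remain suboptimal and its optimal decisions remain tied. So $r_{\rm E}$ is affine on a neighborhood of $0$ in $V$. For (PW), Lemma 2 gives $V=\{0\}$. For (PC), it shows that the linear part of $r_{\rm E}$ is injective on $V$, so $\dim V\le1$.

The admissible directions of the form $\Delta_u=s_u\mathbf p_{i,u}$ lie in $V$. They form a space of dimension $\sum_B(|B|-\operatorname{rank}\{\mathbf p_{i,u}:u\in B\})$, which proves statement 1. Without ties, $N_u=\mathbb R^m$ and $D_i=m\sum_B(|B|-1)$. Since $m\geq2$, all blocks are then singletons. ∎

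*Remark 1:* For $m=2$, the likelihood ratio is cut into intervals, each with its own one or two messages, except that one interval may have three in (PC). The role of ties refines [1, Remark 3], which places a randomized optimum at an intersection of privacy constraint hyperplanes.

### C. When Likelihood Tests Suffice

The eavesdropper has only $m$ decisions, so the differences of its cost vectors cannot span $\mathbb R^m$. If one link is intercepted, this leaves a direction to which it is blind.

*Theorem 2:* There is a globally optimal design in which every decision maker uses a deterministic likelihood test, in each of the following cases.

(a) $k\le1$, for both (PC) and (PW), with arbitrary $m$, alphabets and costs.

(b) (PC) with $\beta=\gamma$, for arbitrary $k$, $m$, alphabets and $c_{\rm F}$, if $c_{\rm E}(e,h)=c_h\mathbb 1\{e\ne h\}$ with all $c_h>0$.

*Proof:* Take the selected design. By Proposition 1, it suffices to exclude that an intercepted $\mathrm{DM}_i$ has two messages $u,u'$ in one block. In each case we find $\mathbf v\ne0$ such that $r_{\rm E}$ is locally constant along the admissible direction $\Delta_u=\mathbf v$, $\Delta_{u'}=-\mathbf v$. This contradicts Lemma 2.

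(a) The $m-1$ equations $\langle\mathbf w_e-\mathbf w_0,\mathbf v\rangle=0$, $1\le e\le m-1$, have a nonzero solution. Here $r_{\rm E}=\sum_u\min_e\langle\mathbf w_e,\mathbf p_{i,u}\rangle$. The perturbation adds $s\langle\mathbf w_0,\mathbf v\rangle$ to the term of $u$ and subtracts it from the term of $u'$.

(b) Let $e^*$ attain the minimum defining $\gamma$. By (1), $r_{\rm E}=\gamma$ if and only if $e^*$ is optimal at every intercepted message vector. Put $\omega_h=\pi_hc_h$. The decision $e^*$ is optimal at a likelihood vector $\mathbf x$ if and only if $\omega_hx(h)\le\omega_{e^*}x(e^*)$ for all $h$. For $j\in\mathcal I$, set
$$v_j(h)=\max_{u\text{ used}}\frac{p_{j,u}(h)}{p_{j,u}(e^*)}.$$
Then feasibility is equivalent to
$$\omega_h\prod_{j\in\mathcal I}v_j(h)\le\omega_{e^*}\quad\text{for all }h.$$
Take $\mathbf v=\mathbf v_i$. Since $v_i(e^*)=1$, adding a multiple of $\mathbf v_i$ to $\mathbf p_{i,u}$ preserves every inequality $p_{i,u}(h)\le v_i(h)p_{i,u}(e^*)$. The same holds for $u'$. Hence $r_{\rm E}$ remains equal to $\gamma$. ∎

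Part (a) extends the binary result of [4] to all $m$ and all alphabets. With two intercepted links, a joint perturbation still removes part of the randomization.

*Theorem 3:* Let $m=k=2$, and let both intercepted messages be binary. Then each of (PC) and (PW) has an optimal design in which at most one decision maker does not use a likelihood test.

*Proof:* Let $\mathcal I=\{1,2\}$ and start from the selected design. If the entries of $\mathbf w_0-\mathbf w_1$ do not have strictly opposite signs, then $r_{\rm E}$ is constant and Lemma 2 applies to every direction. Otherwise, $r_{\rm E}$ is a decreasing affine function of
$$\sum_{u,z}\big(\Pr(u,z|H=1)-T\Pr(u,z|H=0)\big)_+ \tag{3}$$
for some $T>0$. Call the expression in parentheses the *excess* of $(u,z)$.

Suppose that both decision makers have a block of two messages, so that $P_1$ and $P_2$ are interior points. Put $a_i=\Pr(U_i=1|H=0)$ and $b_i=\Pr(U_i=1|H=1)$, with labels chosen so that $b_i\ge a_i$. If $b_i=a_i$, then $\mathrm{DM}_i$ can send a constant without changing either risk, and we are done. Otherwise, the joint likelihood ratio increases strictly in each message. The pairs with zero excess are therefore none, exactly one, or $(0,1)$ and $(1,0)$. Theorem 1 excludes the first case.

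*One zero excess.* Let it be at $(u,z)$, and let $\bar u,\bar z$ be the other messages. Transfer a small multiple of $\mathbf p_{1,u}$ between the messages of $\mathrm{DM}_1$. The excesses at $(u,z)$ and $(\bar u,z)$ do not change, and those at $(u,\bar z)$ and $(\bar u,\bar z)$ keep their sum. Thus (3) is locally constant if the last two have the same sign. Likewise, $\mathrm{DM}_2$ has such a direction if the excesses at $(\bar u,z)$ and $(\bar u,\bar z)$ have the same sign.

One of these alternatives always holds. If $u=z$, all three nonzero excesses have the same sign. If $u\ne z$, the excesses at $(u,\bar z)$ and $(\bar u,z)$ have opposite signs, and one agrees with that at $(\bar u,\bar z)$. This contradicts Lemma 2.

*Two zero excesses.* Let $v>0$ be the excess at $(1,1)$. The excess at $(0,0)$ is $-v'$, where $v'=T-1+v>0$. We have
$$b_i=Ta_i+v\quad(i=1,2),\qquad b_1b_2=Ta_1a_2+v. \tag{4}$$
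Conversely, (4) determines all four excesses, and hence $r_{\rm E}$. Keep $v$ and the protected strategies fixed. Among the optimal designs satisfying (4), choose one that maximizes $|a_1-a_2|$. Suppose that both of its operating points are still interior.

Put $\sigma=a_1a_2$ and $\sigma'=(1-a_1)(1-a_2)$. Given the first two equations of (4), the third is equivalent to $v'\sigma-v\sigma'=-vv'/T$. It is thus preserved on replacing $(\sigma,\sigma')$ by $(\sigma-sv,\sigma'-sv')$. The numbers $a_1,a_2\in(0,1)$ are the roots of
$$x(x-1)+\sigma(1-x)+\sigma'x.$$
For small $s>0$, the replacement lowers this polynomial on $[0,1]$, so its roots stay real and move strictly apart. With $b_i=Ta_i+v$, they define achievable operating points satisfying (4).

Merging $(0,1)$ and $(1,0)$, which both have likelihood ratio $T$, loses no information. The three resulting likelihood vectors are
$$(\sigma,\ T\sigma+v),\qquad(1-\sigma-\sigma')(1,T),\qquad(\sigma',\ T\sigma'-v').$$
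The old vectors arise from the new ones by randomly reassigning part of the middle outcome to the outer two. The fusion center can do this itself, so $r_{\rm F}$ has not increased. This contradicts the maximality of $|a_1-a_2|$. One operating point is therefore not interior, and by Lemma 1 it is that of a likelihood test. ∎

### D. When Likelihood Tests Fail

To show that Theorem 2(a) is sharp, we must control all decision makers jointly. We do so by letting the signals become weak, which turns products of likelihoods into sums.

Put $p=1/3$ and $q=2/3$. For independent, finitely supported random variables $W_1,\dots,W_\ell$, each of mean $p$, define
$$S=\sum_iW_i,\qquad F=\mathbb E(t-S)_+,\qquad G=\mathbb E(S-\ell+1)_+,\qquad J=F-\alpha G.$$
Let $F^*,G^*,J^*$ be the values when every $W_i$ is Bernoulli, meaning supported on $\{0,1\}$. The next two lemmas, proved in the Appendix, show that the Bernoulli laws stay optimal even when more dispersed laws are available.

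*Lemma 3:* Let $\ell=2$ and $t=3/4$. There are $\alpha>0$ and $\delta\in(0,1)$ such that, if $W_1\in[0,1]$, $W_2\in[-\delta,1+\delta]$ and $J\ge J^*$, then both variables are Bernoulli.

*Lemma 4:* Let $\ell\ge3$ and $t=(4\ell-4)/(4\ell-3)$. There is $\delta\in(0,1)$ such that, if all $W_i\in[-\delta,1+\delta]$, $F\ge F^*$ and $G\le G^*$, then all variables are Bernoulli.

*Theorem 4:* Fix any $m\ge2$, any $n$, any $\mathcal I$ with $k\ge2$, and any alphabet sizes $m_i\ge2$.

(a) There is an instance satisfying Assumption 1, with parameters $\beta$ and $\lambda$, in which a specified intercepted decision maker uses a likelihood test in no optimal design of (PC) or of (PW).

(b) If $k\ge3$, there is an instance of (PC) satisfying Assumption 1 in which no optimal design has any intercepted decision maker using a likelihood test. The intercepted decision makers can be given identical observation models.

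Both statements extend to all feasible designs within some positive margin of the optimal value.

*Proof:* For (a), call two intercepted decision makers *active*, put $\ell=2$, and call the first of them the *anchor*. For (b), call all $\ell=k$ intercepted decision makers active, with no anchor. Take the constants from Lemma 3 or Lemma 4, respectively, and let $\varepsilon>0$ be small.

*1) Observations.* The prior is uniform and $Y_i\in\mathbb R^{m-1}$. Under $H=0$, the vector $Y_i$ has a Lebesgue density $\rho_i$ with independent coordinates. All coordinates but the first are uniform on $[-1,1]$. The first is $C_i-p$ plus independent noise uniform on $[-\delta/2,\delta/2]$, where $C_i\in\{-\delta/2,1+\delta/2\}$ has mean $p$. For the anchor, we instead take $C_i\in\{\varepsilon,1-\varepsilon\}$ with mean $p$ and noise uniform on $[-\varepsilon,\varepsilon]$. In both cases, $Y_i$ has mean zero and determines $C_i$.

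Under $H=h\ge1$, the density is $\rho_i(y)(1+\varepsilon_iy_h)$. Here $\varepsilon_i=\varepsilon$ for active decision makers and $\varepsilon_i=\varepsilon^2$ for the others. A nontrivial linear combination of the $m$ densities is $\rho_i$ times a nonzero affine function, so Assumption 1 holds.

All expectations below are under $H=0$. For any design, put $Z_i=\mathbb E[Y_i|U_i]$, and let $W_i$ be $p$ plus the first coordinate of $Z_i$. The active $W_i$ satisfy the mean, independence and range conditions of the relevant lemma. Write their sum as $S$, and write
$$Z=\sum_{i\text{ active}}Z_i=(S-\ell p,\ Z^\perp),\qquad Z^\perp\in\mathbb R^{m-2}.$$
Given $U_i$, the likelihood ratio of $H=h$ to $H=0$ is $1+\varepsilon_iZ_{i,h}$. For either receiver, the corresponding likelihood ratio of its message vector is therefore $1+\varepsilon Z_h+O(\varepsilon^2)$, uniformly over designs.

*2) Costs.* To an affine function $b+\sum_{h\ge1}a_hz_h$, associate a decision with costs $K-ma_h$, where $a_0=\varepsilon b-\sum_{h\ge1}a_h$. The constant $K$ is chosen to make all costs nonnegative. A receiver whose decisions correspond to affine functions $A_e$ then has risk
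$$K-\varepsilon\,\mathbb E\max_eA_e(Z)+O(\varepsilon^2).$$

Give the fusion center the function $t-S$ and $m-1$ copies of the function $0$. Give the eavesdropper the function $S-\ell+1$, the $m-2$ coordinates of $Z^\perp$, and minus the sum of these coordinates. Let $N(Z^\perp)$ be the maximum of the last $m-1$ functions. It is nonnegative and vanishes only when $Z^\perp=0$; for $m=2$ it is identically zero. Then
$$r_{\rm F}=K-\varepsilon F+O(\varepsilon^2),\qquad r_{\rm E}=K-\varepsilon\bar G+O(\varepsilon^2), \tag{5}$$
where $\bar G=\mathbb E\max\{S-\ell+1,\ N(Z^\perp)\}\ge G$.

*3) A reference design.* For an active decision maker other than the anchor, couple $C_i$ with a Bernoulli variable $X$ of mean $p$ so that $\mathbb E[C_i|X]=X$. Since $0$ and $1$ lie strictly between the values of $C_i$, we have $\phi^*:=\Pr(X=1|C_i)\in(0,1)$. This decision maker sends $1$ with probability $\phi^*$ and $0$ otherwise, which makes $W_i$ Bernoulli. The anchor reports $C_i$, and inactive decision makers send constants.

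For this design, $F\to F^*$ and $\bar G\to G^*$ as $\varepsilon\to0$. Let $\beta$ be its eavesdropper risk. In part (a), also put $\lambda=1/(1+\alpha)$.

*4) Limits of competing designs.* Let $\mathrm{DM}_i$ be active and not the anchor. Suppose that, along a sequence $\varepsilon\to0$, there are feasible designs in which $\mathrm{DM}_i$ uses a likelihood test and whose objective is at most that of the reference design plus $\varepsilon^2$. It suffices to derive a contradiction.

Pass to a subsequence along which the message probabilities and conditional means of all active decision makers converge. By (5), the limiting variables satisfy $F\ge F^*$ and $\bar G\le G^*$ in the case of (PC). They satisfy $F-\alpha\bar G\ge J^*$ in the case of (PW). As $\bar G\ge G$, Lemma 3 or Lemma 4 shows that all limiting $W_j$ are Bernoulli. It follows that $\bar G=G=G^*$.

Hence $Z^\perp=0$ almost surely on $\{S\le\ell-1\}$. Condition on an outcome of the other active variables in which some $W_j=0$. Then $S\le\ell-1$ for every value of $Z_i$. By independence, $Z_i^\perp$ is constant, and it is zero because its mean is zero. The limiting $Z_i$ thus has the same two-point law as in the reference design.

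*5) No likelihood tests have this limit.* Any two cells of a likelihood test are separated by a nonzero affine function of $y$. Normalize the coefficients of these functions. The density $\rho_i$ does not depend on $\varepsilon$. Along a further subsequence, the coefficients converge, and the cell indicators converge weak\* in $L^\infty(\rho_i\,dy)$ to a kernel $\phi$.

For two messages $u,u'$ of positive limiting probability, we obtain a nonzero affine function $A$ such that $\phi(u|\cdot)$ vanishes on $\{A<0\}$ and $\phi(u'|\cdot)$ vanishes on $\{A>0\}$. Since $A\ne0$ almost everywhere, the conditional means of $u$ and $u'$ are distinct. By step 4, exactly two messages have positive limiting probability.

Let $u$ be the one with $W_i=1$. Then $\phi(u|y)=\mathbb 1\{A(y)>0\}$, and this function has the same mass and first moments under $\rho_i$ as $\phi^*$. Therefore
$$\int A\,\big(\mathbb 1\{A>0\}-\phi^*\big)\,\rho_i\,dy=0.$$
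But $0<\phi^*<1$ makes the integrand positive almost everywhere on $\{\rho_i>0\}$, a contradiction. Every sufficiently small $\varepsilon$ thus gives the required instance, with margin $\varepsilon^2$. ∎

Theorems 2–4 combine as follows.

*Corollary 1:* Fix $m$, $n$, $\mathcal I$ and the alphabets. For either problem, deterministic likelihood tests attain the optimum in every instance satisfying Assumption 1 if and only if $k\le1$. Suppose further that $m=2$ and the intercepted messages are binary. Then the largest number of decision makers that such an instance of (PC) can force to depart from likelihood tests is
$$0\ \text{ for }k=1,\qquad1\ \text{ for }k=2,\qquad k\ \text{ for }k\ge3.$$

*Remark 2:* An atomless observation can replace an external coin [17]. Theorem 4 says that a deterministic rule obtained in this way from an optimal strategy cannot be a likelihood test, for the decision makers concerned.

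## IV. A NUMERICAL EXAMPLE WITH A DUALITY GAP

Every solution of (PW) solves (PC) for a suitable $\beta$ [1, Theorem 4]. The converse is asserted in [1, Theorem 5]. Its proof passes from the Karush-Kuhn-Tucker conditions to a global minimum of the Lagrangian, which is not valid for this nonconvex problem. The following example shows that the converse fails.

Let $m=n=k=2$, with binary messages and a uniform prior. Each $Y_i\in[0,1]$ has density $1$ under $H=0$ and density $2y$ under $H=1$. Correct decisions cost $0$. Errors cost $1$, except that $c_{\rm F}(1,0)=3$.

*Proposition 2:* In this example, for every $\beta\in[0.496,\,0.5)$, no solution of (PC) solves (PW) for any $\lambda\in(0,1]$.

*Proof:* Let $X_i\in[0,2]$ be the likelihood ratio of $U_i$. With expectations under $H=0$, put
$$F=\mathbb E(X_1X_2-3)_+,\qquad G=\mathbb E(X_1X_2-1)_+\le1.$$
Then $r_{\rm F}=(1-F)/2$ and $r_{\rm E}=(1-G)/2$. On $[0,2]^2$ we have $(x_1x_2-3)_+\le(x_1-1)_+(x_2-1)_+$. Jensen's inequality gives $\mathbb E(X_i-1)_+\le G$. Hence $F\le G^2$ for every design.

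If both decision makers test whether $Y_i>1-s$, then $F\ge s^2((2-s)^2-3)$. This is positive for small $s$, while $G\to0$ as $s\to0$. With $g=1-2\beta\in(0,0.008]$, every solution of (PC) therefore has $F>0$ and $0<G\le g$.

Suppose that such a solution also solves (PW). Then it maximizes $F-\alpha G$, where $\alpha=(1-\lambda)/\lambda$. Comparison with constant messages gives $\alpha\le F/G\le g$. Its value is at most $g^2\le0.000064$. The design with $s=1/5$ has value at least $0.0096-g\ge0.0016$, a contradiction. ∎

## V. CONCLUSION

Under Assumption 1, the number of intercepted links decides whether deterministic likelihood tests are optimal in every instance of a network. They are for one link, and for two or more they need not be. In general, an optimal design randomizes only within blocks of at most $m+1$ messages. With at least three intercepted links, a privacy constraint can force every intercepted decision maker away from likelihood tests.

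We have proved this last statement only for (PC). We also leave open whether both of two intercepted decision makers can be forced to depart when the hypothesis or the messages are not binary. The instances in Theorem 4 use weak signals and specially chosen costs, so the size of the gain from randomization in standard models remains to be determined.

## APPENDIX

We give the laws on $[-1,2]$ with mean $p$ the weak topology. They form a compact set, and the *two-point* laws (those with at most two atoms) form a closed subset. The functionals $F,G,J$ are jointly continuous and affine in each law.

The laws of mean $p$ on a given finite set form a polytope whose vertices are two-point laws. Every finitely supported law is therefore a finite mixture of two-point laws of mean $p$ within its support.

### A. Proof of Lemma 3

By the mixture representation, it suffices to show that the Bernoulli pair is the unique maximizer of $J$ among two-point laws in the stated ranges. Put $\alpha=t+\eta$ with $0<\eta<1/2$, and define
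$$\psi(s)=t(1-s)_+-(t-s)_+,\qquad\Gamma=W_1W_2-(S-1)_+=\min\{W_1W_2,\ (1-W_1)(1-W_2)\}.$$
We have $(t-s)_+-t(s-1)_+=t(1-s)-\psi(s)$ and $\mathbb EW_1W_2=p^2$. Hence
$$J^*-J=\mathbb E\psi(S)-\eta\,\mathbb E\Gamma. \tag{6}$$

Near the Bernoulli law, let $W_i$ have atoms $l_i$ and $1-d_i$, and put $\tau=\sum_i(|l_i|+|d_i|)$. Their probabilities are $q+O(\tau)$ and $p+O(\tau)$. Summing over the four outcomes gives
$$\mathbb E\psi(S)=pq\sum_{i\ne j}\Big[\tfrac12l_j+\tfrac34(d_i-l_j)_+\Big]+O(\tau^2),\qquad\mathbb E\Gamma=pq\sum_{i\ne j}\min(l_j,d_i)+O(\tau^2), \tag{7}$$
where the sums run over $(i,j)=(1,2),(2,1)$.

First suppose that both variables lie in $[0,1]$, so that $\psi(S)\ge0$ and $0\le\Gamma\le1$. If $\mathbb E\psi(S)=0$, then $S$ avoids $(0,1)$. The two smallest atoms sum to at most $2p<1$, so both are zero. Each $W_i$ then avoids $(0,1)$ and is Bernoulli.

Near the Bernoulli pair, (7) gives $\mathbb E\psi(S)\ge pq\tau/4-O(\tau^2)$ and $\mathbb E\Gamma=O(\tau)$. Away from it, $\mathbb E\psi(S)$ is bounded below by compactness. Thus $\mathbb E\psi(S)\ge c\,\mathbb E\Gamma$ for some $c>0$. Fix $\eta<\min(c,1/2)$. By (6), the Bernoulli pair is the unique maximizer on $[0,1]^2$.

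Now let $l_2,d_2$ have either sign, while $l_1,d_1\ge0$. From (6) and (7),
$$\frac{J^*-J}{pq}=\sum_{i\ne j}\Big[(\tfrac12-\eta)l_j+\tfrac34(d_i-l_j)_++\eta(l_j-d_i)_+\Big]+O(\tau^2).$$
If $l_j\ge0$, the bracket is positive unless $l_j=d_i=0$. If $l_j<0$, then $j=2$ and $d_i=d_1\geq0$, so the bracket is at least $(\frac14+\eta)|l_2|$. The sum is continuous and positively homogeneous, so it is at least a positive multiple of $\tau$. The Bernoulli pair is therefore a strict local maximizer.

If no $\delta$ worked, there would be non-Bernoulli pairs with $J\ge J^*$ along a sequence $\delta\to0$. By uniqueness on $[0,1]^2$, they would converge to the Bernoulli pair. This contradicts its strict local maximality. ∎

### B. Proof of Lemma 4

Put $\theta=2/3$, $a=6/(4\ell-3)$ and $\alpha=a(q/p)^{\ell-2}$. These constants satisfy
$$t=a\theta(\ell-1),\qquad1=a\big[\theta(\ell-1)+(1-\theta)p/q\big],\qquad a<t<1. \tag{8}$$

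*1) The Bernoulli tuple is a strict local maximizer of $J$ among two-point laws.* Let $W_i$ have atoms $l_i$ and $l_i+g_i$, with probabilities $q_i$ and $p_i=1-q_i$. Then $l_i=p-p_ig_i$. Put $L=\sum_il_i$, $\nu_j=q_j\prod_{i\ne j}p_i$ and
$$\xi_j=L+\sum_{i\ne j}g_i-(\ell-1)=\sum_iq_ig_i-g_j-(\ell q-1).$$
Near the Bernoulli tuple,
$$F=(t-L)\prod_iq_i,\qquad G=G_0+\sum_j\nu_j(\xi_j)_+,\qquad G_0=\Big(L+\sum_ig_i-\ell+1\Big)\prod_ip_i.$$
The smooth function $\tilde J=F-\alpha(G_0+\theta\sum_j\nu_j\xi_j)$ satisfies
$$J\le\tilde J-\frac\alpha3\sum_j\nu_j|\xi_j|. \tag{9}$$

To find its gradient, keep all variables but $W_i$ Bernoulli, and use the coordinates $p_i$ and $M=p_i(l_i+g_i)$. Then
$$\tilde J=q^{\ell-1}(tq_i-p+M)-\alpha\big[p^{\ell-1}M+\theta p^{\ell-1}(p-M)+\theta(\ell-1)qp^{\ell-2}(M-p_i)\big].$$
By (8), both partial derivatives vanish. So $\nabla\tilde J=0$ at the Bernoulli tuple.

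Since $Q=\sum_iq_i$ is near $\ell q>1$, the map from $(g_j)$ to $(\xi_j)$ is invertible. We may thus use $(q_1,\dots,q_\ell,\xi)$ as local coordinates. The derivatives of $\tilde J$ in $\xi$ are arbitrarily small near the Bernoulli tuple. Hence (9) gives $J\le J_0-c\|\xi\|$ locally, for some $c>0$, where $J_0$ is the restriction of $\tilde J$ to $\xi=0$.

On $\xi=0$, all $g_j$ equal $g=(\ell q-1)/(Q-1)$, and $L=(\ell-1)(1-g)$. Therefore
$$J_0=\big(t-(\ell-1)(1-g)\big)\prod_iq_i-\alpha g\prod_i(1-q_i).$$
This function is symmetric and is stationary at $(q,\dots,q)$. Its Hessian there acts as a scalar on the sum-zero subspace and as a scalar on $\mathbf 1$.

Along a sum-zero direction $x$, the value of $g$ is constant, and the second derivative is
$$(-tq^{\ell-2}+\alpha p^{\ell-2})\|x\|^2=q^{\ell-2}(a-t)\|x\|^2<0.$$
Along $\mathbf 1$, we have $g'=-b$ and $g''=2b^2$, where $b=\ell/(\ell q-1)$. With $r=bq$, the second derivative is
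$$(\ell-1)q^{\ell-2}\big[t\ell-2r(\ell-r)\big]-\alpha\big[2b^2p^\ell+2\ell bp^{\ell-1}+\ell(\ell-1)p^{\ell-2}\big].$$
Here $r=2\ell/(2\ell-3)\in[1,\ell-1]$, so $2r(\ell-r)\ge2(\ell-1)>t\ell$. This derivative is also negative, which proves the claim.

*2) Laws on $[0,1]$.* If all variables but $W_i\in[0,1]$ are Bernoulli, then
$$G=p^{\ell-1}\mathbb EW_i=G^*,\qquad F=q^{\ell-1}\mathbb E(t-W_i)_+.$$
Since $(t-x)_+<t(1-x)$ on $(0,1)$, both $F<F^*$ and $J<J^*$ hold unless $W_i$ is Bernoulli. By convexity, replacing a variable on $[0,1]$ by a Bernoulli variable cannot decrease $F$. Hence, among all laws on $[0,1]$, only the Bernoulli tuple has $F\ge F^*$.

*3) Arbitrary finite supports.* Suppose that the lemma fails. Along a sequence $\delta\to0$, there are then tuples that are not all Bernoulli and satisfy $F\ge F^*$ and $G\le G^*$. In particular, $J\ge J^*$. By step 2, they converge to the Bernoulli tuple.

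By step 1, choose an open neighborhood $\mathcal N$ of the Bernoulli law such that $J<J^*$ for every tuple of two-point laws in $\mathcal N$ other than the Bernoulli tuple. Write each law in our sequence as a finite mixture of two-point laws, and draw components $\zeta_1,\dots,\zeta_\ell$ independently. The value of $J$ is the expectation of $J(\zeta_1,\dots,\zeta_\ell)$. Since
$$\mathbb E\int|x(1-x)|\,d\zeta_j=\mathbb E|W_j(1-W_j)|\to0,$$
we have $\Pr(\zeta_j\in\mathcal N)\to1$ for every $j$.

Condition on $i$ being the first index with $\zeta_i\notin\mathcal N$, and on the value of $\zeta_i$. The other components remain independent. Each is either unconditioned or conditioned on an event whose probability tends to one. Their averaged laws therefore converge to the Bernoulli law.

Every limit point of the possible values of $\zeta_i$ is a law on $[0,1]$ outside $\mathcal N$. By step 2, continuity and compactness, the conditional expectation of $J$ is below $J^*$ for all sufficiently small $\delta$, uniformly in $i$ and $\zeta_i$.

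On the remaining event, all components lie in $\mathcal N$. There $J\le J^*$, with equality only if all components are Bernoulli. Some component is non-Bernoulli with positive probability, so the overall expectation is below $J^*$. This is a contradiction. ∎

## REFERENCES

[1] Z. Li and T. J. Oechtering, "Privacy-aware distributed Bayesian detection," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 7, pp. 1345–1357, 2015.

[2] J. N. Tsitsiklis, "Decentralized detection," in *Advances in Statistical Signal Processing*. JAI Press, 1993, pp. 297–344.

[3] J. N. Tsitsiklis, "Extremal properties of likelihood-ratio quantizers," *IEEE Trans. Commun.*, vol. 41, no. 4, pp. 550–558, 1993.

[4] Z. Li, T. J. Oechtering, and K. Kittichokechai, "Parallel distributed Bayesian detection with privacy constraints," in *Proc. ICC*, 2014, pp. 2178–2183.

[5] Z. Li, T. J. Oechtering, and J. Jaldén, "Parallel distributed Neyman-Pearson detection with privacy constraints," in *Proc. ICC Workshops*, 2014, pp. 765–770.

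[6] V. S. S. Nadendla and P. K. Varshney, "Design of binary quantizers for distributed detection under secrecy constraints," arXiv:1410.8100.

[7] M. Sun and W. P. Tay, "Decentralized detection with robust information privacy protection," arXiv:1808.10082.

[8] A. Pensia, A. R. Asadi, V. Jog, and P.-L. Loh, "Simple binary hypothesis testing under local differential privacy and communication constraints," arXiv:2301.03566.

[9] E. Ghazi, J. Nasser, F. Calmon, and I. Issa, "Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy," arXiv:2606.07443.

[10] N. Ravi, "Structure and complexity of optimal locally private channels for M-ary hypothesis testing," arXiv:2612.28090.

[11] A. Kleiner, B. Moldovanu, and P. Strack, "Extreme points and majorization: Economic applications," *Econometrica*, vol. 89, no. 4, pp. 1557–1593, 2021.

[12] I. Arieli, Y. Babichenko, R. Smorodinsky, and T. Yamashita, "Optimal persuasion via bi-pooling," *Theoretical Economics*, vol. 18, no. 1, pp. 15–36, 2023.

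[13] A. Kleiner, B. Moldovanu, P. Strack, and M. Whitmeyer, "The extreme points of fusions," arXiv:2409.10779.

[14] M. Whitmeyer, "Bins," arXiv:2609.27888.

[15] L. E. Dubins, "On extreme points of convex sets," *J. Math. Anal. Appl.*, vol. 5, pp. 237–244, 1962.

[16] W. Hoeffding, "The extrema of the expected value of a function of independent random variables," *Ann. Math. Statist.*, vol. 26, pp. 268–275, 1955.

[17] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, pp. 1–21, 1951.
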